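# Two Samples Versus Three: Decidability of Rationalizability in Two-Player Games with Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coherent utility measure games of Gangwani and Sinha, players mix over finitely many actions and evaluate $K$ sampled payoff tables with a coherent risk measure. We ask which strategies such players can rule out from common knowledge of rationality. For two players with a common measure, the answer depends on the dimension of the risk envelope. This dimension is $K-1$ for mean-semideviation, mean-deviation and conditional value-at-risk at any positive risk aversion.

Dimension zero is the classical polynomial-time case. For a one-dimensional envelope with rational endpoints, deciding whether a strategy is rationalizable is NP-hard and lies in $\exists\mathbb R$. For every envelope of dimension at least two, it is undecidable. Iterated strict dominance among mixed strategies is undecidable for every coherent measure that is not an expectation. Both undecidability results hold for symmetric games with a bounded number of actions and a unique, strict equilibrium. For the three named measures, a gap version of rationalizability with a fixed best-response error is solvable in quasi-polynomial time.

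## 1 Introduction

Gangwani and Sinha (2026) study players who know a finite game only through $K$ sampled payoff tables. The players rank mixed strategies by a coherent utility measure, such as mean-semideviation (MSD), mean-deviation (MD) or conditional value-at-risk (CVaR). The authors place these *coherent utility measure games* (CUMGs) between finite and continuous games. Their complexity results put CUMGs close to the finite side. For the three measures, approximate equilibrium is PPAD-complete, exact equilibrium lies in FIXP, and there is a quasi-polynomial approximation scheme.

Equilibrium, however, presumes that each player predicts the other correctly. Players who share only a data set and knowledge of each other's rationality must reason differently: they discard strategies that cannot be optimal, and repeat. In a finite game this takes linearly many rounds of linear programming. We ask whether the outcome of this reasoning can still be computed in a CUMG, and how the answer depends on the number of samples.

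We consider two procedures that agree in finite two-player games, rationalizability and iterated strict dominance. Our results concern two players with a common risk envelope $U$.

1. Rationalizability is undecidable for every $U$ of dimension at least two. For MSD, MD and CVaR, three samples suffice, however small the positive risk aversion.
2. Iterated strict dominance is undecidable for every $U$ of dimension at least one. In both results the number of actions is bounded. If the input is a mixed strategy, the entire game can be fixed.
3. The first threshold is sharp. If $U$ is a segment with rational endpoints, the convex hull of the rationalizable set has at most quadratically many vertices. Rationalizability is then in $\exists\mathbb R$, and it is NP-hard.
4. For MSD, MD and CVaR and fixed $\epsilon>0$, rationalizable strategies can be distinguished in quasi-polynomial time from those that are not even $\epsilon$-rationalizable.

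The mechanism is that a player who can remove all risk at no cost will do so. This imposes $\dim U$ linear equations on her mixed strategy, with coefficients set by the opponent. One equation lets a strategy store a number. Rationalizability allows the opponent's strategies to be averaged, which destroys the stored number. Two equations let a strategy store a point of a parabola, and such a point is not an average of other points of the parabola. The payoff tables contain no curved constraint, so we make the elimination process generate the parabola.

**Table 1: Deciding whether a strategy survives.** The approximation result is in Section 4.3, and deferred proofs are in the appendix.

| $\dim U$ | Samples (MSD, MD, CVaR) | Rationalizability | Iterated strict dominance |
|---|---|---|---|
| $0$ | $K=1$ | polynomial time (classical) | polynomial time (classical) |
| $1$ | $K=2$ | NP-hard and in $\exists\mathbb R$, for rational $U$ (Section 4.2) | undecidable (Section 4.1) |
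| $\ge2$ | $K\ge3$ | undecidable (Section 4.1) | undecidable (Section 4.1) |

## 2 Preliminaries and Problem Formulation

**Coherent utility measures.** Fix samples $\xi_1,\dots,\xi_K$ with positive rational probabilities $\mathbb P(\xi_k)$. A random payoff is a vector $X\in\mathbb R^K$. A functional $\rho:\mathbb R^K\to\mathbb R$ is *coherent* if it is concave, monotone, translation equivariant and positively homogeneous. Equivalently (Ruszczyński and Shapiro, 2006),
$$\rho(X)=\min_{q\in U}q\cdot X$$
for a nonempty compact convex set $U\subseteq\Delta_K$, the *risk envelope*. Thus $\dim U=0$ exactly when $\rho$ is an expectation.

The *standard measures* are the following, with rational parameters and expectations under $\mathbb P$:

- $\rho_{\rm MSD}(X)=\mathbb EX-\gamma\,\mathbb E(\mathbb EX-X)_+$, with $0<\gamma\le1$.
- $\rho_{\rm MD}(X)=\mathbb EX-\gamma\,\mathbb E|X-\mathbb EX|$, with $0<\gamma\le1/2$.
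- $\rho_{\rm CVaR}(X)=(1-\gamma)\mathbb EX+\gamma\max_z\{z-\alpha^{-1}\mathbb E(z-X)_+\}$, with $0<\gamma\le1$ and $0<\alpha<1$.

Their envelopes are rational polytopes with polynomially many inequalities (Gangwani and Sinha, 2026, proof of Theorem 4). Each satisfies $\rho(X)<\mathbb EX$ for nonconstant $X$. For such $X$ we get $\rho(X)+\rho(-X)<0$, so $q\cdot X$ is not constant on $U$. Hence $\dim U=K-1$.

**Games and beliefs.** Player $i\in\{1,2\}$ has $n_i\ge2$ actions and a simplex $\mathbf X_i$ of mixed strategies. We identify actions with vertices of the simplex and write a player's own strategy first. Her payoff $u_i(x,y\mid\xi_k)$ is bilinear and given by a rational table. Put
$$P_i(x,y,q)=\sum_kq_k\,u_i(x,y\mid\xi_k),\qquad \rho_i(x,y)=\min_{q\in U}P_i(x,y,q).$$
A *best response to $y$* is a maximizer of $\rho_i(\cdot,y)$ over $\mathbf X_i$. A pair of mutual best responses is a *distributionally robust equilibrium* (DRE). It is *strict* if both best responses are unique. A positive affine change of all payoffs preserves preferences, so every game below can be rescaled to have payoffs in $[0,1]$.

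A *belief* on a set of opposing strategies is a Borel probability measure $\mu$ concentrated on that set. Its mean is denoted by $\bar\mu$. A *best response to $\mu$* is a maximizer of $\int\rho_i(\cdot,y)\,d\mu(y)$.

**Two elimination procedures.** A strategy $x$ is *dominated against* a set $Y$ if some $x'\in\mathbf X_i$ has $\rho_i(x',y)>\rho_i(x,y)$ for all $y\in Y$. Starting from $R_i^0=D_i^0=\mathbf X_i$, define
$$R_i^{t+1}=\{x\in\mathbf X_i: x\text{ is a best response to some }y\in\operatorname{conv}R_{-i}^t\},$$
$$D_i^{t+1}=\{x\in\mathbf X_i: x\text{ is not dominated against }D_{-i}^t\}.$$
The strategies in $R_i=\bigcap_tR_i^t$ are *rationalizable*. Those in $D_i=\bigcap_tD_i^t$ *survive iterated strict dominance*.

The first procedure is that of Bernheim (1984) and Pearce (1984). The convex hull appears because uncertainty about the opponent's strategy induces a distribution over actions, and a CUMG averages over actions before applying $\rho$. The second procedure is ordinary iterated dominance in the continuous game with strategy sets $\mathbf X_i$.

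**FRACTRAN programs.** Let $\mathbb N=\{0,1,2,\dots\}$. A FRACTRAN program is a nonempty finite list of positive rationals. At $n\in\mathbb N$ it moves to $fn$, where $f$ is the first entry for which $fn$ is an integer. It halts if there is no such entry. Conway's simulation of register machines gives the following.

**Theorem 1** (Conway, 1972, 1987). *There is a FRACTRAN program whose set $H\subseteq\mathbb N$ of eventually halting inputs is $\Sigma^0_1$-complete.*

Fix this program and a common denominator $p$ of its entries. The entry applied at $n$ depends only on $n\bmod p$. Let $J\subseteq\{0,\dots,p-1\}$ be the set of residues at which some entry applies, and let $f_r$ be that entry. Note that $0\notin H$.

## 3 Nature of Iterated Elimination in CUMGs

We begin with standard facts about compact games. They are proved in Appendix A.1.

**Lemma 1** (Self-sustaining sets).

1. *A strategy is undominated against a nonempty compact set $Y$ if and only if it is a best response to a belief on $Y$.*
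2. *The sets $R_i^t$ and $D_i^t$ are nonempty, compact and decreasing in $t$.*
3. *$(R_1,R_2)$ is the largest pair $(W_1,W_2)$ in which every member of $W_i$ is a best response to a point of $\operatorname{conv}W_{-i}$. Likewise, $(D_1,D_2)$ is the largest pair in which every member of $W_i$ is a best response to a belief on $W_{-i}$.*

**Remark 1.** If $\dim U=0$, best responses to $\mu$ and to $\bar\mu$ coincide, so $R_i^t=D_i^t$. Moreover, $\operatorname{conv}R_i^t$ is a face of the simplex. Elimination therefore stops within $n_1+n_2$ rounds, and linear programming decides membership.

**Example 1.** Take two equally likely samples, let $Z=(1,-1)$, and give each player two actions. Let $x$ and $y$ be the player's own and the opponent's probability of the first action. Give her the random payoff $(x-y/2)Z$. Under MSD,
$$\rho_i(x,y)=-\frac\gamma2\,\Big|x-\frac y2\Big|,$$
so $R_i^t=D_i^t=[0,2^{-t}]$. Risk aversion makes the player solve the equation $x=y/2$ exactly, for every $\gamma>0$.

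The next lemma extends this effect to several equations.

**Lemma 2** (Risk enforces equations). *If $\dim U\ge d\ge1$, there are $Z_1,\dots,Z_d\in\mathbb Q^K$ such that $\rho(\sum_hz_hZ_h)<0$ for every nonzero $z\in\mathbb R^d$.*

*Proof.* Some $d$ coordinates $k_1,\dots,k_d$ project $U$ onto a set with nonempty interior in $\mathbb R^d$. Choose a rational interior point $b$ and put $Z_h=e_{k_h}-b_h\mathbf 1$. Then, for $z\ne0$,
$$\rho\Big(\sum_hz_hZ_h\Big)=\min_{q\in U}\sum_hz_h(q_{k_h}-b_h)<0.\qquad∎$$

For the standard measures with $K>d$, one can take $Z_h=e_h-\mathbb P(\xi_h)\mathbf 1$. The games of Section 4.1 are then the same for all three measures and all values of $\gamma$ and $\alpha$.

## 4 Computational Structure and Algorithms

We first prove both undecidability results with one construction. We then show that rationalizability is decidable for one-dimensional envelopes, and finally turn to approximation.

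### 4.1 Undecidability of Iterated Elimination

In a symmetric game both players have the same surviving sets, so we drop their subscripts.

**Theorem 2** (Elimination simulates computation). *Fix a coherent utility measure with envelope $U$. Suppose that either*

- *$Y$ stands for $D$ and $\dim U\ge1$, or*
- *$Y$ stands for $R$ and $\dim U\ge2$.*

*There is a computable sequence $(\Gamma_s)_{s\in\mathbb N}$ of symmetric two-player CUMGs with rational payoffs. The games share a set of at most $12p+26$ actions, including two actions $o$ and $\star$, and satisfy the following.*

1. *The only DRE of $\Gamma_s$ is $(o,o)$, and it is strict.*
2. *If $s\in H$, then in $\Gamma_s$ we have $Y^t=\{o\}$ for some finite $t$. If $s\notin H$, then $\star\in Y$.*
3. *In the single game $\Gamma_0$, there is a computable sequence of rational strategies $x^n$ such that $x^n\in Y$ if and only if $n\notin H$.*

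**Corollary 1.** *In either case of Theorem 2, it is undecidable whether a given action survives, and whether exactly one profile survives. No algorithm approximates, with error below $1/2$, the largest probability that a surviving strategy gives to a given action.*

*If $U$ is also a rational polytope, then survival of a rational strategy is $\Pi^0_1$-complete, even in one fixed game. Reaching a single profile in finitely many rounds is then $\Sigma^0_1$-complete, and the number of rounds needed has no computable bound.*

*Proof.* The first claims and the hardness claims follow from parts 2 and 3 of Theorem 2. If $U$ is a rational polytope, each $Y_i^t$ is effectively definable in the first-order theory of the reals, using Carathéodory's theorem for convex hulls. That theory is decidable, which gives both upper bounds. A computable bound on the number of rounds would then decide $H$. ∎

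We now construct $\Gamma_s$. Put $d=1$ if $Y=D$ and $d=2$ if $Y=R$, and take $Z_1,\dots,Z_d$ from Lemma 2.

**Rules.** The game implements the following rules, in which $n$ is a real variable:
$$
\begin{aligned}
\mathsf{succ}:&\quad \mathsf N(n)\leftarrow \mathsf N(n-1),\\
\mathsf{step}_r\ (r\in J):&\quad \mathsf S(n)\leftarrow \mathsf N\big((n-r)/p\big),\ \mathsf S(f_rn),\\
\mathsf{start}:&\quad \mathsf G(n)\leftarrow \mathsf S(n+s).
\end{aligned}
$$
A separate action will supply the fact $\mathsf N(0)$. The intended meaning of $\mathsf N(n)$ is $n\in\mathbb N$, and that of $\mathsf S(n)$ is $n\in\mathbb N\setminus H$.

Each *premise* on the right is a pair $(B,\varphi)$. Here $B\in\{\mathsf N,\mathsf S\}$, and $\varphi$ is a rational affine map with positive slope. No rule has two premises with the same $B$.

**Codes.** Index the coordinates of $\mathbb R^{d+1}$ by $0,\dots,d$, and let $\sigma(w)$ be the sum of the coordinates of $w$. The *code* of a real number $n$ is
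$$\nu(n)=(1,n,\dots,n^d).$$
For $n\ge0$, put $\hat\nu(n)=\nu(n)/\sigma(\nu(n))$. For each premise, let $T_\varphi$ be the invertible rational matrix with
$$T_\varphi\,\nu(\varphi(n))=\nu(n)\qquad\text{for all real }n.$$
Choose a rational $\eta>0$ such that $\eta\|T_\varphi^{-1}w\|_1\le\|w\|_1/3$ for all premises and all $w$.

**Actions.** There is a *rest* action $o$ and a *seed* $\zeta$. Each rule $c$ has a *tag* $\tau_c$, *outputs* $(c,0),\dots,(c,d)$, and some *checks* defined below. Set $\star=(\mathsf{start},0)$.

For a strategy $y$, let $y_c\in\mathbb R_+^{d+1}$ list the probabilities of the outputs of $c$. Define the linear maps
$$y_{\mathsf N}=y(\zeta)\,\nu(0)+y_{\mathsf{succ}},\qquad y_{\mathsf S}=\sum_{r\in J}y_{\mathsf{step}_r},\qquad w_c(y)=\sum_{(B,\varphi)\text{ premise of }c}T_\varphi\,y_B.$$

Every rule $c$ has the *test* $\sigma(w_c(y))-\eta$. A rule with two premises $(B_1,\varphi_1)$ and $(B_2,\varphi_2)$ also has, as tests, the $d+1$ coordinates of $T_{\varphi_1}y_{B_1}-T_{\varphi_2}y_{B_2}$. For each test $\ell$ of $c$ there are two checks, $(c,\ell,+)$ and $(c,\ell,-)$.

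There are at most $p+2$ rules, each with at most 12 actions. This gives at most $12p+26$ actions in total.

**Payoffs.** Put $g_c(y)=y(\tau_c)-2/3$. Choose a rational $\beta>0$ with $\beta|\ell(y)|\le1/4$ for all tests $\ell$ and strategies $y$. The payoff of action $a$ against $y$ is the sum of the two entries in its row.

| Action $a$ | Base payoff $m_a(y)$ | Random part |
|---|---|---|
| rest $o$ | $0$ | $0$ |
| seed or tag | $y(\star)-1$ | $0$ |
| check $(c,\ell,\pm)$ | $g_c(y)\pm\beta\ell(y)$ | $0$ |
| output $(c,j)$ | $g_c(y)$ | $\sum_{h=1}^d\big[\sigma(w_c(y))\,e_j-w_c(y)\big]_h\,Z_h$ |

All entries are affine in $y$, so they define rational payoff tables. Define the *residual*
$$\operatorname{res}(x,y)=\sum_c\big[\sigma(w_c(y))\,x_c-\sigma(x_c)\,w_c(y)\big].$$
By translation equivariance,
$$\rho_i(x,y)=\sum_ax(a)\,m_a(y)+\rho\Big(\sum_{h=1}^d\operatorname{res}(x,y)_h\,Z_h\Big).\tag{1}$$
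The $d+1$ coordinates of the residual sum to zero. By Lemma 2, the last term of (1) is therefore negative unless $\operatorname{res}(x,y)=0$, in which case it is zero.

We say that a strategy *uses* an action if it gives that action positive probability.

**Lemma 3** (Best responses). *A strategy $x$ is a best response to a belief $\mu$ if and only if both of the following hold:*

- *$x$ uses only actions that maximize $m_a(\bar\mu)$;*
- *$\operatorname{res}(x,y)=0$ for $\mu$-almost every $y$.*

*In that case $x$ is also a best response to $\bar\mu$. Moreover, if $x$ is a best response to a strategy $y$, then:*

*(i) If $x$ uses the seed or a tag, then $y=\star$.*

*(ii) If $x$ uses an output or a check, then $y$ uses a tag.*

*(iii) If $x_c\ne0$, then $x$ uses neither the seed nor an output of another rule, and $T_\varphi y_B$ is a positive multiple of $x_c$ for every premise $(B,\varphi)$ of $c$.*

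*Proof.* By (1), the payoff against $\mu$ is at most $M=\max_am_a(\bar\mu)$, with equality exactly under the two stated conditions. For each output, some check of the same rule has at least as large a base payoff. Hence an action with no random part attains $M$, which proves the characterization. The residual is linear in $y$, so the two conditions pass from $\mu$ to the point mass at $\bar\mu$.

Now let $x$ be a best response to $y$. Since $m_o=0$, every action used by $x$ has a nonnegative base payoff. This gives (i). If $y$ uses no tag, all outputs and checks have base payoff at most $-2/3+1/4<0$. This gives (ii).

For (iii), $x_c\ne0$ forces $y(\tau_c)\ge2/3$. This holds for at most one rule, and it excludes $y=\star$. So $x$ uses no output of another rule, and by (i) it does not use the seed.

No check of $c$ can have a larger base payoff than the outputs of $c$, so all tests of $c$ vanish at $y$. In particular $\sigma(w_c(y))=\eta$, and
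$$0=\operatorname{res}(x,y)=\eta\,x_c-\sigma(x_c)\,w_c(y).$$
Thus $w_c(y)$ is a positive multiple of $x_c$. If $c$ has two premises, the remaining tests say that the two summands of $w_c(y)$ are equal. ∎

For $n\ge0$, let $[c,n]$ be the strategy that plays the outputs of $c$ with probabilities $\hat\nu(n)$. In particular, $\star=[\mathsf{start},0]$.

**Lemma 4** (Infinite runs survive). *If $s\notin H$, then $Y$ contains the set $W$ consisting of $o$, the seed, all tags, and the following strategies with $n\in\mathbb N$:*

- *$[\mathsf{succ},n]$ for $n\ge1$;*
- *$[\mathsf{step}_r,n]$ for $n\notin H$ and $r=n\bmod p$;*
- *$[\mathsf{start},n]$ for $n+s\notin H$.*

*Proof.* We show that each member of $W$ is a best response to a finitely supported belief on $W$. By Lemma 3, it is then also a best response to the mean of that belief. Lemma 1 then gives $W\subseteq D\cap R$.

Since $s\notin H$, we have $\star\in W$. Against $\star$ the largest base payoff is zero, so $o$, the seed and the tags are best responses.

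Now take $[c,n]\in W$, and let $k\in\{1,2\}$ be the number of premises of $c$. For each premise $(B,\varphi)$ there is a strategy $y^B\in W$ whose $B$-vector is $\hat\nu(\varphi(n))$:

- If $B=\mathsf N$, then $\varphi(n)\in\mathbb N$. Take the seed if $\varphi(n)=0$, and $[\mathsf{succ},\varphi(n)]$ otherwise.
- If $B=\mathsf S$, then $\varphi(n)\in\mathbb N\setminus H$. Take the corresponding step strategy.

In both cases, the other of the two vectors $y_{\mathsf N},y_{\mathsf S}$ is zero at $y=y^B$.

Let $\mu$ give $y^B$ the weight
$$\theta_B=\frac\eta k\cdot\frac{\sigma(\nu(\varphi(n)))}{\sigma(\nu(n))}=\frac\eta k\,\big\|T_\varphi^{-1}\hat\nu(n)\big\|_1\le\frac1{3k},$$
and give the remaining weight to $\tau_c$. Then $T_\varphi\bar\mu_B=(\eta/k)\,\hat\nu(n)$ for each premise, so all tests of $c$ vanish at $\bar\mu$. Also $g_c(\bar\mu)\ge0$.

Every action other than an output or check of $c$ has a nonpositive base payoff at $\bar\mu$. Hence the outputs of $c$ maximize the base payoff. Finally, $w_c(y)$ is a multiple of $\nu(n)$ at each atom $y$ of $\mu$, so $\operatorname{res}([c,n],y)=0$. By Lemma 3, $[c,n]$ is a best response to $\mu$. ∎

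For the converse, we must show that a belief cannot imitate the code of one number by averaging other surviving strategies. For real $n$, say that $Y$ *asserts* $B(n)$ if $y_B$ is a positive multiple of $\nu(n)$ for some $y\in Y$. This forces $n\ge0$.

**Lemma 5** (Surviving codes have surviving premises). *Let $x\in Y$, and suppose that $x_c$ is a positive multiple of $\nu(n)$. Then $Y$ asserts $B(\varphi(n))$ for every premise $(B,\varphi)$ of $c$.*

*Proof.* By Lemmas 1 and 3, $x$ is a best response to the mean of a belief $\mu$ on $Y$. When $Y=D$, we choose $\mu$ so that $x$ is also a best response to $\mu$ itself.

By Lemma 3(iii), $\bar\mu_B$ is a positive multiple of $\nu(\varphi(n))$. Hence $y_B\ne0$ with positive $\mu$-probability. It suffices to show that $y_B$ is a multiple of $\nu(\varphi(n))$ for almost every such $y$. The multiple is then positive, because $y_B\ge0$.

*Case $Y=D$.* Each $y\in D$ is itself a best response to some strategy. By Lemma 3(iii), at most one of $y_{\mathsf N}$ and $y_{\mathsf S}$ is nonzero. So $w_c(y)=T_\varphi y_B$ whenever $y_B\neq0$. For almost every $y$,
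$$0=\operatorname{res}(x,y)=\sigma(w_c(y))\,x_c-\sigma(x_c)\,w_c(y).$$
Thus $T_\varphi y_B$ is a multiple of $\nu(n)$, as required.

*Case $Y=R$.* Here $d=2$. For real $v$, define the linear form
$$Q_v(w)=w_2-2vw_1+v^2w_0.$$
It satisfies $Q_v(\nu(z))=(z-v)^2$. If a premise map $\psi$ has slope $b$, then
$$Q_v(T_\psi w)=b^{-2}\,Q_{\psi(v)}(w).\tag{2}$$
Indeed, both sides agree on codes, and codes span $\mathbb R^3$.

We claim that
$$Q_v(y_{\mathsf N})\ge0\quad\text{and}\quad Q_v(y_{\mathsf S})\ge0\qquad\text{for all }y\in R\text{ and }v\in\mathbb R.\tag{3}$$

The first inequality holds for $v\le0$, because $y_{\mathsf N}\ge0$. Suppose that it holds at $v-1$ on $R$, and hence on $\operatorname{conv}R$. Let $y\in R$ be a best response to $y'\in\operatorname{conv}R$. By Lemma 3(iii), $y_{\mathsf{succ}}$ is a nonnegative multiple of $T_\psi y'_{\mathsf N}$, where $\psi(z)=z-1$. By (2), $Q_v(y_{\mathsf{succ}})\ge0$. Since $Q_v(\nu(0))\ge0$, we get $Q_v(y_{\mathsf N})\ge0$. Induction on $\lceil v\rceil$ proves the first inequality for all $v$.

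For the second inequality, apply Lemma 3(iii) to the $\mathsf N$-premise $(\mathsf N,\psi)$ of a step rule. It shows that $y_{\mathsf{step}_r}$ is a nonnegative multiple of $T_\psi y'_{\mathsf N}$. By (2) and the first inequality, $Q_v(y_{\mathsf{step}_r})\ge0$. Summing over $r$ proves (3).

By (3), for $y\in R$ and $w=y_B$, the matrix
$$\begin{pmatrix}w_0&w_1\\w_1&w_2\end{pmatrix}$$
is positive semidefinite. Now take $v=\varphi(n)$. Since $Q_v(\bar\mu_B)=0$, we have $Q_v(y_B)=0$ for almost every $y$. For these $y$, the vector $(-v,1)$ lies in the kernel of the matrix. This means $w_1=vw_0$ and $w_2=vw_1$, so $y_B=w_0\,\nu(v)$. ∎

*Proof of Theorem 2.* **Part 1.** Against $o$, every other action has a negative base payoff. So $(o,o)$ is a strict DRE.

Let $(x,y)$ be any DRE, and suppose that $x$ uses the seed or a tag. Then $y=\star$ by Lemma 3(i). By (ii), $x$ uses no output, so $x_{\mathsf S}=0$. This contradicts (iii), applied to the best response $\star$ to $x$. Hence neither player uses the seed or a tag. By (ii), both play $o$.

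**Parts 2 and 3.** We first determine what $Y$ can assert.

Suppose that $Y$ asserts $\mathsf N(n)$ through a strategy $y$. If $y_{\mathsf{succ}}=0$, then $n=0$. Otherwise $y_{\mathsf N}=y_{\mathsf{succ}}$ by Lemma 3(iii), and $Y$ asserts $\mathsf N(n-1)$ by Lemma 5. No negative number is asserted, so $n\in\mathbb N$.

Suppose that $Y$ asserts $\mathsf S(n)$ through $y$. By Lemma 3(iii), $y_{\mathsf S}=y_{\mathsf{step}_r}$ for a single $r\in J$. By Lemma 5, $Y$ asserts both $\mathsf N((n-r)/p)$ and $\mathsf S(f_rn)$. Thus $n$ is a natural number with residue $r$. The program moves from $n$ to $f_rn$, and the same argument applies there. The run never ends, so $n\notin H$.

One more application of Lemma 5 gives
$$[\mathsf{start},n]\in Y\quad\Longrightarrow\quad n+s\notin H\qquad(n\in\mathbb N).\tag{4}$$
Since $0\notin H$, Lemma 4 and (4) prove part 3 with $x^n=[\mathsf{start},n]$. Lemma 4 also gives $\star\in Y$ whenever $s\notin H$.

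Finally, let $s\in H$. By (4), $\star\notin Y^t$ for some $t$. As $\star$ is a vertex of the simplex, it is not the mean of any belief on $Y^t$. By Lemma 3(i), no member of $Y^{t+1}$ uses the seed or a tag. By Lemma 3(ii), $Y^{t+2}=\{o\}$. ∎

### 4.2 Rationalizability with a One-Dimensional Envelope

With $d=1$, the proof of Lemma 5 does not extend to $R$, since the average of $\nu(0)$ and $\nu(2)$ is $\nu(1)$. The next theorem shows that no other construction can succeed. Recall that $\exists\mathbb R$ is the class of problems polynomial-time reducible to the existential theory of the reals. It is contained in PSPACE (Canny, 1988).

**Theorem 3** (Finite description). *Let $U$ be a segment with distinct rational endpoints $q^-$ and $q^+$. For two-player CUMGs with envelope $U$, the following hold.*

1. *The set $\operatorname{conv}R_i$ is a polytope with at most $n_i(n_i-1)$ vertices, each using at most two actions.*
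2. *Deciding whether a given rational strategy is rationalizable lies in $\exists\mathbb R$. So does deciding whether more than one profile is rationalizable.*
3. *Deciding whether a given pure action is rationalizable is NP-hard.*

*Proof.* **Part 1.** The best responses to $y$ are the $x$-components of the optimal solutions of
$$\max\{v:\ x\in\mathbf X_i,\ v\le P_i(x,y,q^-),\ v\le P_i(x,y,q^+)\}.$$
The optimal face is compact, so it is the convex hull of vertices of the feasible polyhedron. That polyhedron has dimension $n_i$. At a vertex, at least $n_i$ inequalities are tight, and at least $n_i-2$ of them have the form $x(a)\ge0$. Hence every best response to $y$ is a mixture of best responses to $y$ that lie on edges of $\mathbf X_i$.

For $y\in\operatorname{conv}R_{-i}$, all best responses to $y$ lie in $R_i$. By Lemma 1, $\operatorname{conv}R_i$ is therefore generated by the points of $R_i$ on edges. Since $R_i$ is compact, the two outermost such points on each edge suffice.

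**Part 2.** By the minimax theorem, $x$ is a best response to $y$ if and only if there is $q\in U$ with
$$P_i(a,y,q)\le\min\{P_i(x,y,q^-),\,P_i(x,y,q^+)\}\qquad\text{for every action }a.\tag{5}$$
Given a strategy $x$ of player $j$, consider the following statement:

> There are lists $V_1,V_2$, with $V_i$ consisting of $n_i(n_i-1)$ strategies of player $i$, such that each member of $V_i$ is a best response to some point of $\operatorname{conv}V_{-i}$, and $x$ is a best response to some point of $\operatorname{conv}V_{-j}$.

By (5), this is an existential formula of polynomial size. If it holds, Lemma 1 gives $x\in R_j$. If $x\in R_j$, it holds with $V_i$ listing the vertices from part 1, with repetitions if needed. Two copies of the formula express that a player has two distinct rationalizable strategies.

Part 3 is proved in Appendix A.2. ∎

The decision procedure does not run the elimination, which may never stop, as in Example 1. It guesses the limit directly.

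### 4.3 Approximate Rationalizability

The construction of Section 4.1 relies on exact optimization. A fixed tolerance removes the undecidability of rationalizability.

An *$\epsilon$-best response* is a strategy whose payoff is within $\epsilon$ of the optimum. Call $x$ *$\epsilon$-rationalizable* for player 1 if $x\in W_1$ for some pair $(W_1,W_2)$ in which every member of $W_i$ is an $\epsilon$-best response to a point of $\operatorname{conv}W_{-i}$.

**Theorem 4** (Gap version). *Consider two-player MSD, MD or CVaR games with payoffs in $[0,1]$ and any number of samples. Given a game, a rational $x\in\mathbf X_1$ and a rational $\epsilon\in(0,1]$, of total encoding size $L$, an algorithm running in time $L^{O(\log L/\epsilon^2)}$ accepts if $x$ is rationalizable and rejects if $x$ is not $\epsilon$-rationalizable.*

The proof, in Appendix A.3, runs the elimination on strategies of small support. It adapts the sampling argument of Lipton, Markakis and Mehta (2003), on which Gangwani and Sinha also build their approximation scheme.

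## 5 Related Work

Gangwani and Sinha (2026) introduce CUMGs and study equilibrium computation. They do not consider iterated elimination. Rationalizability is due to Bernheim (1984) and Pearce (1984). Moulin (1984) and Dufwenberg and Stegeman (2002) treat iterated dominance in infinite games, and Lemma 1 belongs to this classical theory. Without compactness or continuity, elimination can require transfinitely many rounds (Lipman, 1994; Arieli, 2010). Our games are compact, continuous and concave. Elimination at the level of mixed strategies is also the subject of Echenique and Friedenberg (2026). Klibanoff (1996) and Epstein (1997) develop rationalizability for uncertainty-averse preferences. The complexity of elimination in finite expected-utility games is studied by Knuth, Papadimitriou and Tsitsiklis (1988), Conitzer and Sandholm (2005) and Pauly (2009). There, decidability is immediate.

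Iterated piecewise affine maps can simulate Turing machines (Koiran, Cosnard and Garzon, 1994; Blondel et al., 2001), as can learning dynamics in games (Andrade, Frongillo and Piliouras, 2023). Those results concern trajectories of points, whereas elimination acts on sets and admits all beliefs over them in each round. The closest technique is that of Monniaux (2019), who places the states of a machine on a parabola so that convex combinations cannot imitate them. We take that idea from him. Monniaux (2026) removes the nonlinear guard from his reduction, and proves that the existence of polyhedral invariants is undecidable for linear programs with six numerical variables. Our problem concerns a largest self-sustaining set, and with three samples the risk term can transmit only two numbers per round. We are not aware of earlier results on the decidability of either elimination procedure for CUMGs or for finite games with maxmin preferences.

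## 6 Conclusion

Two-player CUMGs resemble finite games in the complexity of their equilibria, but differ sharply in what players can deduce by elimination. For MSD, MD and CVaR with any positive risk aversion, a second sample makes iterated strict dominance undecidable, and a third does the same for rationalizability. This happens even when the equilibrium is unique, strict and known in advance.

Two questions remain open. For two samples we place rationalizability between NP-hardness and $\exists\mathbb R$, but do not determine its exact complexity. Also, our reductions use exact ties between actions, so they leave open how elimination behaves for generic data.

## A Missing Details and Proofs

### A.1 Proof of Lemma 1

**Part 1.** Fix $x$, and put
$$F(x',\mu)=\int\big[\rho_i(x',y)-\rho_i(x,y)\big]\,d\mu(y).$$
Beliefs on $Y$ form a weakly compact convex set. The function $F$ is continuous, concave in $x'$ and affine in $\mu$. By Sion's minimax theorem,
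$$\max_{x'}\min_\mu F=\min_\mu\max_{x'}F.$$
Since $Y$ is compact, the left side is positive exactly when $x$ is dominated against $Y$. The right side is nonpositive exactly when $x$ is a best response to some belief on $Y$.

**Parts 2 and 3.** For the procedure $D$, say that $\mu$ *justifies* $x$ if $x$ is a best response to $\mu$. For the procedure $R$, say so if $x$ is a best response to $\bar\mu$. In both cases the relation is closed, and every belief justifies some strategy.

If the opposing set is compact, one round keeps exactly the strategies justified by a belief on it. They form the projection of a nonempty compact set. This operation is monotone, so part 2 follows by induction.

Let $x$ survive all rounds, and let $\mu_t$ be a belief on the opponent's round-$t$ set that justifies $x$. A subsequence converges weakly. Its limit justifies $x$ and is concentrated on every round's set, hence on their intersection. So the limit pair has the property in part 3. By induction on $t$, any pair with that property is contained in the sets of every round. ∎

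### A.2 Proof of Theorem 3, Part 3

The reduction obtains hardness from a single nonconvex direction, in the spirit of Pardalos and Vavasis (1991). It uses the classical expansion of a parabola in iterated tent maps (see Yarotsky, 2017).

**From constraint systems to games.** Since $U$ is a rational segment, there is $Z\in\mathbb Q^K$ with $\{q\cdot Z:q\in U\}=[0,1]$. Consider a finite system of constraints
$$\ell_j(z)+\lambda\,\ell'_j(z)\le0,\qquad z=(z_0,\dots,z_M),\quad\lambda\in[0,1],\tag{6}$$
with rational affine functions $\ell_j,\ell_j'$. Assume that it includes the bounds $0\le z_h\le1$.

Give player 2 the actions $0,\dots,M$, one slack action, and zero payoffs. Then $R_2^t=\mathbf X_2$ for all $t$. Put $z_h=(M+1)\,y(h)$. Every point of $[0,1]^{M+1}$ arises from some $y$.

Give player 1 an action $o$ with payoff zero and, for each constraint, an action with random payoff $\ell_j(z)+\ell_j'(z)Z$. By the minimax theorem,
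$$\max_x\rho_1(x,y)=\min_{\lambda\in[0,1]}\max\Big\{0,\ \max_j\big[\ell_j(z)+\lambda\,\ell'_j(z)\big]\Big\}.$$
Hence $o\in R_1$ if and only if (6) is feasible.

**From 3-SAT to constraint systems.** Let the formula have variables $0,\dots,b-1$, and put $M=3b$. Let $\Lambda(v)=\min\{2v,2-2v\}$ and $\phi(v)=v(1-v)$. Besides the bounds on $z$, impose
$$z_0=\lambda,\qquad z_h\le\Lambda(z_{h-1})\quad(1\le h\le M),\qquad z_0-\lambda z_0\le\sum_{h=1}^M4^{-h}z_h.\tag{7}$$
These constraints can be written in the form (6).

On $[0,1]$ we have $4\phi(v)=\Lambda(v)+\phi(\Lambda(v))$, and $v+\phi(v)$ is strictly increasing. Therefore
$$4\phi(z_{h-1})\ge z_h+\phi(z_h),$$
with equality exactly when $z_h=\Lambda(z_{h-1})$. Multiplying by $4^{-h}$ and summing gives
$$\phi(z_0)\ge\sum_{h=1}^M4^{-h}z_h+4^{-M}\phi(z_M).$$
So the solutions of (7) are exactly the orbits of $\Lambda$ with $z_M\in\{0,1\}$, together with $\lambda=z_0$.

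For each variable $j$, add the constraint $z_{3j+1}\le1/4$. It forces $z_{3j}\in[0,1/8]\cup[7/8,1]$, which we read as false or true.

Every truth assignment occurs. To obtain it, start from $z_M=0$ and work backwards. Halve $z_{3j+3}$ twice to get $z_{3j+1}\le1/4$. Then take $z_{3j}$ to be $z_{3j+1}/2$ for false, or $1-z_{3j+1}/2$ for true.

Give a positive literal the value $z_{3j}$ and a negative literal the value $1-z_{3j}$. Require the three values in each clause to sum to at least $1/2$. A satisfied clause has sum at least $7/8$, and an unsatisfied clause has sum at most $3/8$. The system is therefore feasible exactly when the formula is satisfiable. Its size is polynomial. ∎

### A.3 Proof of Theorem 4

Put $\delta=\epsilon/7$ and $n=\max\{n_1,n_2\}$. For two strategies $v,v'$ of the same player, let $\operatorname{dist}(v,v')$ be the largest change in either player's payoff when $v$ is replaced by $v'$, over all opposing actions and all samples. This is a polyhedral seminorm of $v-v'$. By monotonicity and translation equivariance, the replacement changes $\rho_1$ and $\rho_2$ by at most $\operatorname{dist}(v,v')$, against any opposing mixed strategy.

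Call a strategy *$\kappa$-uniform* if its probabilities are multiples of $1/\kappa$, and take
$$\kappa=\big\lceil\ln(8nK)/(2\delta^2)\big\rceil.$$
Draw $\kappa$ independent actions from a strategy $v$. By Hoeffding's inequality and a union bound, their empirical distribution is farther than $\delta$ from $v$ with probability at most $4nKe^{-2\kappa\delta^2}\le1/2$. So every $v$ has a $\kappa$-uniform $\hat v$ with $\operatorname{dist}(v,\hat v)\le\delta$.

**Algorithm.** Initialize $W_i$ to all $\kappa$-uniform strategies of player $i$. A strategy of player $i$ *passes* if it is a $3\delta$-best response to some $\kappa$-uniform strategy within distance $2\delta$ of $\operatorname{conv}W_{-i}$. Delete members of $W_1$ and $W_2$ that do not pass, until all remaining members pass. Accept if $x$ then passes.

Each player has at most $n^\kappa$ uniform strategies. Distances to convex hulls and best-response values are computed by linear programs of size polynomial in $n^\kappa$ and $L$. This gives the stated running time.

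**Rationalizable strategies are accepted.** Suppose that $\hat v\in W_i$ for all $v\in R_i$ and both $i$, as holds initially. By Lemma 1, each $v\in R_i$ is a best response to a convex combination $y=\sum_j\lambda_jy^j$ with $y^j\in R_{-i}$.

The strategy $\hat y$ is within distance $2\delta$ of $\sum_j\lambda_j\hat y^j\in\operatorname{conv}W_{-i}$. Also, $v$ is a $2\delta$-best response to $\hat y$, and $\hat v$ is a $3\delta$-best response to it. So both $v$ and $\hat v$ pass. The supposition is therefore preserved by every deletion, and every $x\in R_1$ is accepted.

**Accepted strategies are $\epsilon$-rationalizable.** Moving the opposing strategy by distance $2\delta$ changes a player's regret by at most $4\delta$. At termination, every passing strategy is thus a $7\delta$-best response to a point of $\operatorname{conv}W_{-i}$. If $x$ is accepted, the pair $(W_1\cup\{x\},W_2)$ shows that $x$ is $\epsilon$-rationalizable. ∎
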